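# Prediction-sharing with Unverifiable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competing lenders can gain by pooling their predictions. However, each may contribute a degraded model, keep the true one for itself, and ignore the advice it gets back. We ask how much of the value of the pooled data survives, allowing every contract with a mediator, private messages and budget-balanced payments.

For $n$ firms, the optimal worst-case fraction of the first-best profit is $(1+o(1))\ln n/n$. For two firms it lies between $3/10$ and $1/2$. We attain these guarantees with a contract that works for every finite information structure, does not need the prior probabilities, and has an equilibrium in which all firms share their true models. The same contract attains the first-best whenever an exchange of posterior expectations reveals the pooled prediction. Both stages of sharing matter: with two firms, contracts confined to training or to inference guarantee nothing.

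## 1 Introduction

Banks that serve the same borrowers hold different data about them, and each could lend better with access to the others' predictions. Gafni, Gradwohl and Tennenholtz [8] ask when such competitors agree to share. They distinguish sharing during training from sharing during inference, and show that each of the four resulting contracts can be optimal for two firms. Their analysis assumes that a firm that signs a contract shares its real predictions.

This assumption is hard to enforce. Suppose two firms each see a fair bit, and a borrower is more likely to repay when the bits agree. Firm 1 can flip its bit on a random quarter of all records, in both training and inference. The training data then shows a weaker relationship, which could equally be due to Nature or to Firm 2. But Firm 1 knows which records it flipped. On those it takes the good loans alone and leaves the bad ones to its rival. Fining both firms does not help, since the fines can only go to each other.

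What can contracts achieve when every firm has such options? We answer this question for any number of firms and arbitrary finite signals. We allow the firms to pay one another, a direction left open in [8].

Our approach separates information into two parts. The first consists of predictions that can be checked against training labels without trusting some particular firm. That firm can then pay the others for their accuracy. The second part depends on all the firms at once, so its degradation cannot be blamed on anyone. To use it, we design recommendations that are unprofitable to manipulate.

### 1.1 Our Contribution

Let $\gamma_n$ be the largest fraction of the first-best profit that contracts can guarantee to $n$ firms in equilibrium. Our main result is

$$\gamma_n=(1+o(1))\frac{\ln n}{n},\qquad\qquad \frac3{10}\le\gamma_2\le\frac12 .$$

- *A general contract.* Theorem 1 gives the lower bounds. Firms share their true models and follow their recommendations in an exact equilibrium. Conditionally independent signals yield the first-best (Corollary 1).
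- *A matching impossibility.* Theorem 2 gives the asymptotic upper bound, even for contracts tailored to the prior and using arbitrarily large payments. Theorem 3 shows $\gamma_n\le1/2$ for every $n$. Both also apply to contracts without money.
- *The role of the two stages.* With two firms, removing either stage reduces the guarantee to zero (Theorem 4).

### 1.2 Related Work

The closest work is [8], whose two stages, utilities and infinite-data assumption we adopt. Gradwohl and Tennenholtz [11] design mediators for competing predictors, assuming truthful inputs. The attack above is an exclusivity attack in the sense of [9]. The vulnerability of parity to such attacks goes back to non-cooperative computation [18].

Honest sharing among competitors has been obtained for mean estimation and convex optimization [6], and against under-declaring the size of an i.i.d. dataset [4]. Mediation with both misreporting and disobedience has been studied in linear-quadratic games, with payments [3] and without them [5]. These works concern specific statistical models. We know of no earlier tight guarantee for competing predictors over arbitrary information structures.

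Several ingredients are borrowed. That balanced payments deter only attributable deviations is a principle of partnership theory [13, 17]. Disciplining reports through their distribution appears in [14, 15]. Our dialogue is a leave-one-out version of the agreement process of [1, 10], whose accuracy is studied in [2, 7]. For two firms, our coin rule is the correlation of Popescu and Rohrlich [16]. The proof of Lemma 4 aligns payoffs in the manner of Groves [12], but must also handle disobedience.

## 2 Model

**Informational environment.** There are $n\ge2$ firms. A customer has a label $t\in\{0,1\}$ and signals $x=(x_1,\dots,x_n)$ in a finite set $X=\prod_iX_i$. A *world* $P$ is a distribution of $(x,t)$.

Nature draws $P$ and private training signals $w=(w_1,\dots,w_n)$ from a common prior with finite support. Let $\mathcal P$ be the set of possible worlds. Given $P$, customers are independent of $w$. There are three stages.

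1. *Training.* Firm $i$ sees $w_i$ and chooses a *model*, a randomized map from $X_i$ to a finite set of reports. A mediator observes the *reported world* $P'$, the resulting joint distribution of reports and label.
2. *Inference.* A customer is drawn from $P$. Firm $i$ sees $x_i$ and the report $x_i'$ that its model generates. The mediator sees all reports.
3. *Action.* Each firm chooses whether to lend, $a_i\in\{0,1\}$.

A *contract* specifies the report sets, any finite exchange of private messages during the first two stages, and bounded payments that always sum to zero. Payments are settled at the end and may depend on everything the mediator saw. The mediator does not see true signals, actions, or the new customer's label.

**Interpretation.** Observing $P'$ amounts to seeing the models' outputs on infinitely many labeled records. A firm uses one model in both stages, as it must if it cannot tell labeled records from live queries. Nothing certifies that this model is the best one it has.

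**Utility model.** We use the significant-action utilities of [8]. A loan is worth $r=R_1\in(0,1]$ if $t=1$, and $r=C_1\in[-1,0)$ if $t=0$. The firms that lend divide $r$ equally. Payments enter additively.

Write $v=E_P[r\mid x]$ and $v'=E_{P'}[r\mid x']$, and let $z^\pm=\max(\pm z,0)$. A firm's *share* is the expected fraction of the loan it gets, given all signals, reports and declarations. Its lending profit is therefore $E[\text{share}\cdot v]$.

**Equilibrium and welfare.** We use Bayes–Nash equilibrium. A deviation may change a firm's model, messages and actions together. A strategy is *straightforward* if it reports $x_i'=x_i$ and follows the mediator's recommendation. It may answer the contract's other questions, which we call declarations, in any way.

Welfare $W$ is the sum of the firms' expected utilities. The first-best is $\mathrm{OPT}=E[v^+]$, the profit from pooling all the data. We define

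$$\gamma_n=\inf_{\text{environments with }\mathrm{OPT}>0}\ \ \sup_{\text{contracts and their equilibria}}\ \frac{W}{\mathrm{OPT}}.$$

## 3 Contracts for Prediction-Sharing with Unverifiable Models

**Theorem 1.** *There are constants $c_n>0$, with $c_2=3/10$ and $c_n\ge(1-o(1))\ln n/n$, for which the following holds. For every $R_1,C_1$ and finite $\mathcal P$ there is a contract that, under every prior with worlds in $\mathcal P$, has a straightforward equilibrium with*

$$W\ge\max\{c_n\,\mathrm{OPT},\ E[\mu^+]\}.$$

*Here $\mu$ is the consensus prediction defined below.*

The contract uses the report sets $X_i$. It computes $\mu$ from the reports, announces whether $\mu>0$, and then applies one of two recommendation rules.

### 3.1 Warm-Up: Attributable Information

Let $j(1),j(2),\dots$ cycle through $1,\dots,n$. For a world $Q$, define a *dialogue* of $n|X|$ rounds by

$$e_h=E_Q[r\mid x_{-j(h)},e_1,\dots,e_{h-1}].$$

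Its *transcript* is $\tau=(e_h)_h$, and its *consensus* is $\mu=E_Q[r\mid\tau]$.

The partition of $X$ generated by the dialogue can be refined at most $|X|-1$ times. So some full cycle adds nothing, and later cycles repeat it. Hence

$$E_Q[r\mid x_{-j},\tau]=\mu\qquad\text{for every }j.\tag{1}$$

The mediator computes the dialogue in the reported world. Let $\mathrm{sc}_h(Q)=E_Q[e_h^2]$. For each round $h$, firm $j(h)$ pays every other firm

$$D_h\cdot\big|\{Q\in\mathcal P:\mathrm{sc}_h(Q)\le \mathrm{sc}_h(P')\}\big|,\qquad\text{where } D_h=6+n|\mathcal P|\sum_{g>h}D_g .$$

A model *preserves the transcript* in $P$ if the transcript of $x'$ in $P'$ almost surely equals that of $x$ in $P$.

**Lemma 1.** *Let $P\in\mathcal P$, and suppose all firms but $i$ report truthfully. If $i$'s model preserves the transcript, its dialogue payments are the same as under truthful reporting. Otherwise its net receipts fall by at least $6$.*

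*Proof.* The first claim holds because all scores are unchanged. For the second, let $h$ be the first round in which the reported value $e_h'$ differs from $e_h$ with positive probability. Then $j(h)\ne i$, since a round that omits $i$ conditions only on unchanged variables.

The model's randomness is independent of the customer. Adding $x_i'$ to the conditioning in $e_h$ therefore changes nothing, and

$$e_h'=E[e_h\mid x'_{-j(h)},e_1,\dots,e_{h-1}].$$

Thus $\mathrm{sc}_h(P')=\mathrm{sc}_h(P)-E(e_h-e_h')^2<\mathrm{sc}_h(P)$. The count in round $h$ falls by at least one, which costs $i$ at least $D_h$. Later rounds return at most $n|\mathcal P|\sum_{g>h}D_g$. ∎

It remains to handle deviations that preserve the transcript. For a sequence $\kappa$, write $\Delta_d\kappa=\sum_{k=0}^d(-1)^k\binom dk\kappa_k$.

**Lemma 2.** *Fix a world, condition on a transcript, and let $o_j(x_j)\in\{0,1\}$ be arbitrary indicators.*

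*(a) If $m=\sum_jo_j$ and $\Delta_n\kappa=0$, then $E[\kappa_mv]=\mu E[\kappa_m]$.*

*(b) If $k=\sum_{j\ne i}o_j$ and $\Delta_{n-1}\kappa=0$, then $E[\kappa_kv\mid x_i,x_i']=\mu E[\kappa_k\mid x_i,x_i']$.*

*Proof.* If $\Delta_d\kappa=0$, then $\kappa$ agrees on $\{0,\dots,d\}$ with a polynomial of degree less than $d$. Expand this polynomial in the $d$ indicators. Each monomial omits some $o_j$, so (1) applies to it. In (b), the omitted firm is not $i$, and $x_i'$ is uninformative given $x_i$. ∎

We call a rule *safe* on the event $\{\mu\le0\}$ or $\{\mu>0\}$ if it has the following property whenever the other firms are straightforward. For each pure strategy of firm $i$, some straightforward strategy earns at least as much on that event, conditional on every $(P,w)$ at which the first strategy preserves the transcript.

### 3.2 Non-positive Consensus

When $\mu\le0$, nobody lends by default, and the task is to find good loans. The danger is a firm that makes good customers look bad and then serves them alone. We offer it a paid option that is at least as valuable as this attack.

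The *coin rule* for a set of firms is as follows. If $v'>0$, one uniformly chosen member is told to lend. If $v'\le0$, all members are told to lend with probability $1/2$, and otherwise none is.

Each firm privately declares whether it *calls*. A caller pays a fee $f|\mu|$, divided equally among all other firms. Let $m$ be the number of callers. For $n\ge3$, set $f=1/2$ and recommend as follows.

- If $m=0$ and $v'>0$, then with probability $1/6$ one uniformly chosen firm is told to lend.
- If $m\ge1$, then with probability $g_m=m/(m+2)$ the coin rule is applied to the callers.

All other recommendations are not to lend. For $n=2$ we use different probabilities and $f=3/8$, as given in Appendix A.

**Lemma 3.** *This rule is safe on $\{\mu\le0\}$. In every equilibrium of the game restricted to straightforward strategies, welfare on this event is at least $\frac18E[v^+\mathbf 1_{\mu\le0}]$. For $n=2$ the factor is $\frac3{10}$.*

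### 3.3 Positive Consensus

When $\mu>0$, everybody lends by default, and the task is to avoid bad loans. This requires all $n$ firms to abstain, while each is tempted to take an abandoned customer alone. We exempt some signals from abstaining, and lower the rejection rate when the reported models reveal few avoidable losses.

We give the rule for $n\ge3$, and treat $n=2$ in Appendix B. Define

$$\phi(y)=\big((1-y/n)^+\big)^n e^{-2\sqrt y},\qquad \omega_0=1,\quad\omega_1=\omega_2=\frac6n,\quad\omega_k=0\ \text{ for }k\ge3 .$$

Condition on the transcript. A *plan* $Z$ lists a set $Z_i\subseteq X_i$ of *exempt* signals for each firm. Let $s$ be the number of firms whose signal is exempt. For a world $Q$ with value function $v_Q$, put

$$L_Q(Z)=E_Q[v_Q^-\mathbf 1_{s=0}],\qquad M_Q(Z)=\mu E_Q\Big[\sum_{k\ge s}\omega_k\Big],\qquad F_Q(Z)=\frac{L_Q}{6}\,\phi\Big(\frac{nM_Q}{L_Q}\Big),$$

with $F_Q=0$ when $L_Q=0$.

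The mediator picks a plan $Z'$ maximizing $F_{P'}$, with value $F'$. If $F'=0$, all firms are told to lend. Otherwise $y=nM_{P'}(Z')/L_{P'}(Z')$ lies in $(0,n)$, and we set

$$\pi=\frac{\phi(y)}6,\qquad \Lambda=-\frac{\phi'(y)}{\phi(y)}=\frac1{1-y/n}+\frac1{\sqrt y},\qquad \xi=y+\frac1\Lambda,\qquad b=1-\frac\xi n .$$

All firms are told to lend, with these exceptions.

- If $s=0$ and $v'\le0$, then with probability $\pi$ nobody is told to lend.
- If $s=0$ and $v'>0$, then with probability $\pi_0=\frac{2n\pi b}{n-1}$ only one uniformly chosen firm is.
- If $s\in\{1,2\}$, then with probability $\pi_s$ only the exempt firms are. Here $\pi_1=\frac{6\pi b}{n-1}$ and $\pi_2=\frac{12\pi b}{(n-1)(n-2)}$.

These are valid probabilities, since $\pi\le1/6$ and $0<\xi\le y+1-y/n\le n$.

Under obedience, the firms' expected lending profits sum to $\mu+\pi L_{P'}(Z')=\mu+F'$. The mediator computes these profits from $P'$ and equalizes them by balanced payments. An obedient firm thus gets $(\mu+F')/n$.

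**Lemma 4.** *This rule is safe on $\{\mu>0\}$. In some equilibrium of the restricted game, welfare on this event is at least $E[\mu^+]$ and at least $c_n'E[v^+\mathbf 1_{\mu>0}]$. Here $c_2'=1/3$, every $c_n'$ is positive, and $c_n'\ge(1-o(1))\ln n/n$.*

The idea is that every profitable disobedience reveals an improvement to the plan. A truthful firm would have received that improvement through a larger $F$.

*Proof of Theorem 1.* The game restricted to straightforward strategies is finite. It splits into two separate games according to the announced sign of $\mu$. Take equilibria of these as in Lemmas 3 and 4.

Consider any pure deviation. By safety, some straightforward strategy does at least as well at every $(P,w)$ where the deviation preserves the transcript. At every other $(P,w)$ the deviation loses at least $6$, by Lemma 1. This outweighs any other gain, since lending profit plus the remaining payments lies in $[-3,3]$. So no deviation is profitable.

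Adding the welfare bounds proves the theorem, with $c_2=3/10$ and $c_n=\min\{1/8,c_n'\}$ for $n\ge3$. ∎

**Corollary 1.** *The contract attains $\mathrm{OPT}$ if, in each world, either the signals are independent given the label or $E[r\mid x_{-1}]$ is one-to-one in $x_{-1}$.*

*Proof.* In both cases $v$ is a function of $(x_1,e_1)$. Hence $e_2=v$ and $\mu=v$. ∎

This covers two firms with informative binary predictions and any correlation between them.

**Corollary 2.** *For every environment and no-sharing equilibrium, some contract has an equilibrium with $W\ge c_n\mathrm{OPT}$ that gives each firm at least its no-sharing utility ex ante.*

*Proof.* If no-sharing has the higher welfare, keep it. Otherwise add constant balanced payments to our contract. ∎

## 4 A "Checksum" Model

We now show that no contract has an asymptotically better guarantee. Let the signals be independent and uniform in $\mathbb Z_q$, and let

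$$v(x)=\mu+\rho\,\big(q\,\mathbf 1[x_1+\dots+x_n=0]-1\big).\tag{2}$$

The mean $\mu>0$ is known, but the strength $\rho$ of the joint signal is not. By occasionally resampling its signal, any one firm can make the world look exactly like one with a smaller $\rho$.

**Theorem 2.** $\gamma_n\le(1+o(1))\ln n/n$.

The intuition is as follows. A firm can resample its signal for some customers and lend to them whatever it is told. They are worth $\mu$ on average, and it gets them alone whenever the contract rejects them. To deter all $n$ firms, the rejection rate must fall roughly like $e^{-n\mu/\rho}$. Welfare is then about $\mu+\rho e^{-n\mu/\rho}$, while the first-best is about $\rho$. The ratio is smallest near $\mu/\rho=\ln n/n$. Appendix C constructs a prior that makes this argument rigorous.

**Theorem 3.** *For every $n\ge2$, $\gamma_n\le1/2$.*

### 4.1 Sharing in One Stage Only

A contract is *infer-only* if the mediator does not observe $P'$. It is *train-only* if no reports or messages are sent in the inference stage.

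**Theorem 4.** *For two firms, the guarantee of infer-only contracts is zero, and so is that of train-only contracts.*

The infer-only example has a single, commonly known world. There the training stage teaches the firms nothing. Its entire value is that it makes inference-stage reports credible.

## 5 Discussion

Unverifiable models are costless when the dialogue reaches the pooled prediction. The loss comes from information that requires every firm at once, and its worst case grows with the number of competitors. By Corollary 1, these worst cases rely on ties between posterior expectations. Our results leave several questions open.

- The dialogue payments are exponentially large in the number of rounds, and they use exact knowledge of $P'$. What is the guarantee with limited liability or finitely many training records?
- Our upper bounds hold without money, but our contract uses it. Can two firms obtain a constant fraction with no payments?
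- What is $\gamma_2$? Can participation be guaranteed at every training signal, as [8] requires, rather than ex ante?

## A Proofs for Non-positive Consensus

We prove Lemma 3. Suppose firm $i$ preserves the transcript. Condition on $P,w,\tau,x_i,x_i'$ and on the randomness in the other firms' declarations. Let $k$ be the number of other callers.

Let $\alpha_k^+$ and $\alpha_k^-$ be an obedient caller's shares when $v'>0$ and $v'\le0$, respectively. A straightforward caller has lending profit $V=E[\alpha_k^+v^+-\alpha_k^-v^-]$.

Suppose that, for some $\kappa$ with $\Delta_{n-1}\kappa=0$, a deviation satisfies

$$\kappa_k+\alpha_k^-\ \le\ \text{share}\ \le\ \kappa_k+\alpha_k^+\qquad\text{for both signs of }v'.\tag{3}$$

By Lemma 2(b), its lending profit is at most $V-|\mu|E[\kappa_k]$. Straightforward calling is therefore at least as good if the deviator calls and $\kappa\ge0$, or if it does not call and $\kappa\ge f$.

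Two deviations are instead dominated by straightforward play without calling. One is never to lend. The other is not to call and to obey, which at best selects the customers with $v>0$.

We verify (3) for all remaining deviations. In each case the replacement depends only on the deviator's declaration and response rule. A truthful firm can implement it by privately simulating $x_i'$, which gives safety.

**Safety for $n\ge3$.** Put $h_k=\frac1{2(k+3)}$, so that $\alpha_k^+=2h_k$ and $\alpha_k^-=h_k$. We use the identity

$$\Delta_d\frac1{k+a}=\int_0^1z^{a-1}(1-z)^d\,dz=\frac{d!\,(a-1)!}{(d+a)!}.$$

*Call and obey.* Take $\kappa=0$.

*Call and do the opposite of the recommendation.* The shares are $\frac12+h_k$ for $v'>0$ and $\frac12+2h_k$ for $v'\le0$. Take $\kappa=\frac12$.

*Call and always lend.* The share is $\frac12+3h_k$. Take $\kappa_k=\frac12+2h_k$, and then lower $\kappa_0$ by $\frac2{n(n+1)(n+2)}$ to make $\Delta_{n-1}\kappa=0$. This amount is less than $h_0$, so (3) holds.

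*Do not call, and lend when told not to.* For $k\ge1$, the shares for $v'>0$ and $v'\le0$ are

$$\sigma_k^+=1-\frac{g_k}2=\frac12+\frac1{k+2},\qquad \sigma_k^-=1-\frac{g_k}{2}\cdot\frac k{k+1}=\frac12-\frac1{2(k+1)}+\frac2{k+2}.$$

Their difference is $\sigma_k^--\sigma_k^+=\frac k{2(k+1)(k+2)}\in[0,h_k]$. So $\kappa_k=\sigma_k^--2h_k$ satisfies (3) and exceeds $\frac12$.

This formula equals $\frac23$ at $k=0$, and its alternating sum $\Delta_{n-1}$ is $-\frac{n-2}{2n(n+2)}$. We therefore set $\kappa_0=\frac23+\frac{n-2}{2n(n+2)}$. At $k=0$ the share lies in $[1-\frac{n+1}{12n},1]$, whether or not the firm also lends when told to. The upper inequality in (3) is immediate. The lower one reduces to $n^2-5n+10\ge0$, which always holds.

**Welfare for $n\ge3$.** Restrict all expectations, and $W$, to the event $\mu\le0$. Then

$$W=E\Big[\tfrac16\mathbf 1_{m=0}v^++\tfrac12g_mv^++\tfrac12g_mv\Big].$$

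We have $\Delta_n(g/2)=-\frac1{(n+1)(n+2)}$. Hence $\psi_m=\frac12g_m+\lambda\mathbf 1_{m=2}$ satisfies $\Delta_n\psi=0$ for some $\lambda\in(0,\frac1{12}]$. Also $\psi_m\le m/6$. By Lemma 2(a),

$$E[\tfrac12g_mv]\ge-\tfrac16E[m|\mu|]-\tfrac1{12}E[\mathbf 1_{m=2}v^+].$$

After substitution, the coefficient of $v^+$ is at least $\frac16$ for every $m$. So $6W\ge E[v^+]-E[m|\mu|]$.

In equilibrium each firm's lending profit covers the fees it pays, since it could refrain from calling. Summing over firms gives $W\ge\frac12E[m|\mu|]$. Therefore $8W\ge E[v^+]$.

**Two firms.** The fee is $f=3/8$, and the rule is as follows.

- If $m=0$ and $v'>0$, then with probability $1/2$ a uniformly chosen firm is told to lend.
- If $m=1$, the caller is told to lend with probability $3/4$ if $v'>0$, and $1/4$ otherwise.
- If $m=2$, the coin rule is applied.

Thus $(\alpha_0^-,\alpha_0^+)=(\frac14,\frac34)$ and $(\alpha_1^-,\alpha_1^+)=(\frac14,\frac12)$. A caller that obeys, or does the opposite, satisfies (3) with $\kappa=0$.

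Now consider a caller that always lends, or a non-caller that lends when told not to. Its share lies in $[\frac58,1]$ for $k=0$ and in $[\frac58,\frac78]$ for $k=1$. So (3) holds with $\kappa=\frac38$.

By Lemma 2(a), $W=E[\frac12v^++\frac14mv]=\frac12E[v^+]-\frac14E[m|\mu|]$. As before, $W\ge\frac38E[m|\mu|]$. Together these give $W\ge\frac3{10}E[v^+]$. ∎

## B Proofs for Positive Consensus

We prove Lemma 4.

**Safety for $n\ge3$.** Fix $P$, suppose firm $i$ preserves the transcript, and condition on $\tau$. We may reveal $P$ and $\tau$ to the firm, since this only helps it.

Obedience after its deviation gives the firm $(\mu+F')/n$. Straightforward play gives it $(\mu+F)/n$, where $F=\max_ZF_P(Z)$. We show that disobedience gains at most $(F-F')/n$.

If $F'=0$, the firm is always told to lend. By (1) this is worth $\mu/n>0$, so disobedience gains nothing. Assume then that $F'>0$, and let $k$ count the other exempt firms.

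*Step 1: the gain from disobedience.* In this step, condition also on $(x_i,x_i')$.

If $x_i'\in Z_i'$, the firm is always told to lend. Its share exceeds $1/n$ by $\pi_1(1-\frac1n)$ at $k=0$, by $\pi_2(\frac12-\frac1n)$ at $k=1$, and by nothing otherwise. The alternating sum $\Delta_{n-1}$ of these shares is $\frac{6\pi b}n-\frac{6\pi b}n=0$. By Lemma 2(b), lending is profitable, so the firm obeys.

Suppose $x_i'\notin Z_i'$, and put $\ell=-E[v\,\mathbf 1_{k=0,\,v'\le0}]$. The shares obtained by lending after each recommendation are:

| | $k=0,\ v'>0$ | $k=0,\ v'\le0$ | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|---|---|
| told to lend | $1/n$ | $(1-\pi)/n$ | $(1-\pi_1)/n$ | $(1-\pi_2)/n$ | $1/n$ |
| told not to | $\pi b$ | $\pi$ | $\pi_1/2$ | $\pi_2/3$ | $0$ |

Omit the column with $v'\le0$. Each row then has $\Delta_{n-1}=0$, because $(n-1)\pi_1=\binom{n-1}2\pi_2=6\pi b$. The entries of the second row are at most $\pi\omega_k$.

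Let $A$ and $B$ be the lending profits from the first and second rows. Applying Lemma 2(b) and correcting for the omitted column gives

$$A\ge\frac{\pi\ell}n,\qquad B\le\bar B:=\pi\Big(\mu E[\omega_k]-\frac{\xi\ell}n\Big).$$

In particular, $-A\le\bar B/\xi$. The gain from disobedience is therefore at most

$$A^-+B^+\le(1+1/\xi)\bar B^+\le\Lambda\bar B^+.\tag{4}$$

For the last inequality, note that $\Lambda-1\ge1/\sqrt y$. Hence $(\Lambda-1)\xi=1+(\Lambda-1)y-1/\Lambda\ge1$.

*Step 2: a linear bound on $F$.* The function $\phi$ is convex, being a product of nonnegative, nonincreasing convex functions. Keep $y,\pi,\xi,\Lambda$ fixed, and define

$$\Psi_Q(Z)=\pi\big(\xi L_Q(Z)/n-M_Q(Z)\big).$$

The tangent to $\phi$ at $y$ gives

$$F_Q(Z)\ge n\Lambda\Psi_Q(Z),\qquad\text{with equality at }(Q,Z)=(P',Z').\tag{5}$$

The inequality also holds when $L_Q(Z)=0$, since its right side is then nonpositive.

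*Step 3: a better plan in the true world.* Represent the firm's model as a random map $\sigma:X_i\to X_i$, independent of the customer, with $x_i'=\sigma(x_i)$. Let $Z^\sigma$ agree with $Z'$ for the other firms. For firm $i$, it exempts $x_i$ if $\sigma(x_i)\in Z_i'$ or $\bar B(x_i,\sigma(x_i))>0$.

Let $I=\mathbf 1[x_i'\notin Z_i']$ and $C=\pi\mu E[\sum_{j>k}\omega_j]$. Since $v'$ is the conditional expectation of $v$ given the reports, $L_{P'}(Z')=E[I\ell]$. Therefore

$$\Psi_{P'}(Z')=-C-E[I\bar B].$$

In the true world, $\ell$ is replaced by $E[v^-\mathbf 1_{k=0}\mid x_i,x_i']$, which is at least $\ell$. Therefore

$$E_\sigma\Psi_P(Z^\sigma)\ge-C-E[I\bar B\,\mathbf 1_{\bar B\le0}]=\Psi_{P'}(Z')+E[I\bar B^+].$$

By (5), $(F-F')/n\ge\Lambda E[I\bar B^+]$. By (4), this covers the gain from disobedience.

**Welfare for $n\ge3$.** This rule has no declarations, so straightforward play is the only profile of the restricted game on this event. Given the transcript, let $L=E[v^-]$. The first-best is $\mu+L$, and welfare is $\mu+F\ge\mu$. If $L=0$ these coincide.

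Otherwise, the plan with no exemptions shows that $F\ge\frac L6\phi((n+12)\mu/L)$. We may therefore take

$$c_n'=\inf_{u>0}\frac{u+\phi((n+12)u)/6}{1+u}>0 .$$

Fix $\delta\in(0,1)$. For $u\ge(1-\delta)\ln n/n$, the ratio is at least $(1-\delta-o(1))\ln n/n$. For smaller $u$, we have $\phi((n+12)u)\ge n^{-1+\delta-o(1)}$, which is of larger order. Since $\delta$ is arbitrary, $c_n'\ge(1-o(1))\ln n/n$.

**Two firms.** Here each firm declares whether it is exempt, and there are no further payments. An exempt firm is told to lend. If exactly one firm is exempt, the other is told to lend with probability $1/2$. If neither is, the coin rule is applied.

Condition as in Appendix A, and let $J$ indicate that the rival is not exempt. Always lending earns $\frac12\mu+\frac14E[Jv]$ under either declaration. This is what a straightforward exempt firm earns.

A non-exempt firm that obeys, or does the opposite, has share in $[\frac14,\frac14+\frac J4]$. It earns at most $\frac14\mu+\frac14E[Jv^+]$. Straightforward play attains this amount, which is positive and so also beats never lending. This proves safety.

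Giving up exemption changes a straightforward firm's payoff by $\frac14(E[Jv^-]-\mu)$. Now take ex ante expectations restricted to $\mu>0$, and let $m$ count the non-exempt firms. Then $\frac14E[\mathbf 1_{m=2}v^--m\mu]$ is an exact potential, so any maximizer is an equilibrium.

Comparing a maximizer with the profile without exemptions gives $E[\mathbf 1_{m=2}v^-]\ge E[v^-]-2E[\mu]$. Hence

$$W=E[\mu]+\tfrac12E[\mathbf 1_{m=2}v^-]\ge\max\{E[\mu],\tfrac12E[v^-]\}\ge\tfrac13E[v^+].\qquad∎$$

## C Proofs of the Impossibility Results

Throughout, $R_1=1$, $C_1=-1$, and training signals are constant. Any $v$ with values in $[-1,1]$ is realized by setting $\Pr[t=1\mid x]=(1+v(x))/2$.

The first two proofs use worlds $P_0,\dots,P_{K+1}$, with a prior on the first $K+1$ of them. Fix any contract and equilibrium. Let $W_k$ be the welfare when the equilibrium strategies are run in $P_k$. This is defined also for $k=K+1$.

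In $P_k$, any firm $i$ will be able to add noise to its signal so that $(\tilde x_i,x_{-i},t)$ has law $P_{k+1}$. If it then runs its equilibrium strategy on $\tilde x_i$, the entire interaction is distributed as in $P_{k+1}$. Since payments balance, the payoffs from these $n$ separate deviations sum to $W_{k+1}$. Each deviator may in addition change its final action without affecting any payment.

### Proof of Theorem 2

Fix $q\ge2$ and $\delta\in(0,1)$. Let $n$ be large, and then let $\varepsilon>0$ be small. Put

$$\mu=\frac1{qn},\qquad\eta_k=\frac{(1-\varepsilon)^{-k}}n,\qquad\rho_k=\frac\mu{\eta_k}.$$

Let $P_k$ be given by (2) with $\rho=\rho_k$. We will have $\eta_{K+1}\le1$. Hence $-\rho_k\le v\le q\rho_k\le1$ in each $P_k$.

Let $z_k$ be the probability that nobody lends in $P_k$, and let $G_k=W_k-\mu$. Since $G_k=-E[v\,\mathbf 1_{\text{nobody lends}}]$,

$$-q\rho_kz_k\le G_k\le\rho_kz_k\le n\mu z_k,\qquad |G_k|\le qn\mu.\tag{6}$$

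*The deviation.* A firm resamples its signal uniformly with probability $\varepsilon$, which turns $P_k$ into $P_{k+1}$. It also lends to every resampled customer.

The resampling event is independent of $(\tilde x_i,x_{-i})$. Given this event and these signals, a customer is worth $\mu>0$. The extra lending thus gains at least $\varepsilon\mu z_{k+1}$. For prior weights $p_k$, summing the $n$ equilibrium conditions gives

$$\sum_{k=0}^Kp_k\big(G_{k+1}-G_k+n\varepsilon\mu z_{k+1}\big)\le0 .$$

Summation by parts and (6) yield

$$\sum_{k=1}^K\big(n\varepsilon\mu\,p_{k-1}z_k-(p_k-p_{k-1})G_k\big)\le qn\mu(p_0+p_K).\tag{7}$$

*The prior.* Let $\theta=1-\delta$ and $\eta^*=\frac1n+\frac{(1+\delta)\ln n}{\theta n}$. Let $K$ be the first index with $\eta_K\ge\eta^*+q(\eta^*-\frac1n)$. Define unnormalized weights by $p_0=1$ and

$$\frac{p_k}{p_{k-1}}=\begin{cases}1+\theta n\varepsilon\eta_k&\text{if }\eta_k\le\eta^*,\\ 1-\theta n\varepsilon\eta_k/q&\text{if }\eta_k>\eta^*.\end{cases}$$

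In both cases (6) gives $(p_k-p_{k-1})G_k\le\theta n\varepsilon\mu\,p_{k-1}z_k$. So (7) implies $\delta\varepsilon\sum_{k\ge1}p_{k-1}z_k\le q(1+p_K)$. Using $p_k\le2p_{k-1}$ and (6) again,

$$\varepsilon\sum_{k=0}^Kp_kG_k\le qn\mu\Big(\varepsilon+\frac{2(1+p_K)}\delta\Big).\tag{8}$$

*The limit.* Note that $\varepsilon\eta_k=\eta_k-\eta_{k-1}$. As $\varepsilon\to0$, the weights converge uniformly to a function $p(\eta)$. It grows exponentially at rate $\theta n$ from $p(1/n)=1$ to $p(\eta^*)=n^{1+\delta}$. It then decays at rate $\theta n/q$ back to $1$. Thus $p_K\to1$, and

$$\varepsilon\sum_kp_k\ \longrightarrow\ \int\frac{p(\eta)}\eta\,d\eta\ \ge\ \frac{n^{1+\delta}-1}{n\eta^*}.$$

By (8), for small enough $\varepsilon$, every equilibrium of every contract has

$$W\le\mu\big(1+O(n^{-\delta}\ln n)\big).$$

The first-best in $P_k$ is at least $(1-1/q)\rho_k$. By Jensen's inequality, $\mathrm{OPT}\ge(1-1/q)\mu/E[\eta]$. Above $\eta^*$, the limiting prior density decays at rate at least $\theta n/q$. So in the limit $E[\eta]\le\eta^*+q/(\theta n)$. Altogether,

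$$\frac W{\mathrm{OPT}}\le(1+o(1))\,\frac{1+\delta}{(1-\delta)(1-1/q)}\cdot\frac{\ln n}n .$$

Since $\delta$ and $q$ are arbitrary, the theorem follows. ∎

### Proof of Theorem 3

Let the signals be independent uniform signs, and let $\chi=\prod_ix_i$. In $P_k$, let $v=2^{-k}\chi$. Take $p_k\propto2^k$ for $0\le k\le K$.

Let $z_k^\pm$ be the probability that nobody lends in $P_k$ given $\chi=\pm1$, and put $d_k=z_k^--z_k^+$. Then $W_k=2^{-k-1}d_k$, and the first-best in $P_k$ is $2^{-k-1}$. So $W/\mathrm{OPT}$ is the average $\bar d$ of $d_0,\dots,d_K$.

A firm deviates by flipping its sign with probability $1/4$, which turns $P_k$ into $P_{k+1}$. It also reverses its action on flipped customers. These customers are worth $-2^{-k}\tilde\chi$, where $\tilde\chi$ is the parity after the flip.

Suppose $N$ firms would have lent. The changes in share from reversing, summed over the $n$ possible deviators, equal $\frac{n-N}{N+1}-\mathbf 1_{N\ge1}$. This is $n$ for $N=0$, and it lies in $[-1,\frac{n-3}2]$ otherwise. The total gain from reversing is therefore at least

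$$\frac{2^{-k}}8\Big((n+1)z_{k+1}^--\frac{n+3}2z_{k+1}^+-\frac{n-1}2\Big)\ \ge\ \frac{2^{-k}}8\Big((n+1)d_{k+1}-\frac{n-1}2\Big).$$

Adding $W_{k+1}$ and summing the equilibrium conditions gives

$$\sum_{k=0}^K\Big((n+3)d_{k+1}-\frac{n-1}2\Big)\le4\sum_{k=0}^Kd_k .$$

Since $|d_k|\le1$, it follows that $\bar d\le\frac12+\frac{10}{K+1}$. Letting $K\to\infty$ completes the proof. ∎

### Proof of Theorem 4

*Infer-only.* Take one world, with independent uniform bits. Let $v(1,1)=1$, and let $v=-c$ elsewhere, with $0<c<1/2$. In equilibrium, a firm with signal $0$ never lends.

Without the training stage, a firm can imitate either signal undetected. By independence, its expected payment $T_i(z)$ depends only on the signal $z$ that it imitates. A firm with signal $0$ can imitate $1$ and not lend, so $T_i(0)\ge T_i(1)$.

Let $s_i$ be firm $i$'s share at $(1,1)$. Let $q_i$ be its lending probability when it alone has signal $1$. A firm with signal $1$ can imitate $0$ and lend. Equilibrium therefore requires, for $j\ne i$,

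$$s_i-cq_i\ge1-q_j/2-c .$$

Add the two inequalities and use $s_1+s_2\le1$. This gives $(q_1+q_2)(\frac12-c)\ge1-2c$, so $q_1=q_2=1$. Hence $W/\mathrm{OPT}\le1-2c$, which tends to $0$ as $c\to1/2$.

*Train-only.* Take independent uniform signals in $\{1,2,3\}$, with $v=1$ if they agree and $v=-1$ otherwise. Fix all randomness other than the customer.

The signal pairs that receive a loan form a union of $j$ rows and $k$ columns, for some $j$ and $k$. This union contains at most $j+k$ good cells and at least $2\max(j,k)$ bad cells. Thus $W\le0<\mathrm{OPT}$. ∎
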